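# No Bidding, No Tail Bounds: A Short Proof for Pairwise-Feedback Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Markets for made-to-order digital goods must set prices before buyers know what the goods are worth. Robertson and Koyejo (2023) address this with a second-price auction on values learned from yes/no feedback. Their main theorem asserts asymptotic truthfulness, individual rationality, and welfare and revenue regret $\tilde O(H^{2/3})$ or $\tilde O(H^{1/2})$, depending on the learner. We give a one-page proof for the same mechanism and an arbitrary learner. One posted-price inequality replaces the case analysis of deviations and halves the bound on their profit. One inverse moment replaces the tail bounds and gives both rates at once. We also state a condition that the original proof of individual rationality uses tacitly, namely that free goods have non-negligible value, and show that the claim is false without it.

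## 1 Introduction

Someone who orders a generated image or text learns its value only on delivery, so a bid is hard to formulate. A seller can instead ask afterwards whether the good was worth some amount, and learn to bid on the buyer's behalf. The risk is that buyers will lie to steer later allocations and prices.

Theorem 5.1 of Robertson and Koyejo [2023] says that a simple mechanism of this kind withstands lying and performs nearly as well as a fully informed second-price auction. Their proof sets a truthful run beside a deviating run, splits the periods won into three classes, and bounds each class. It then conditions on two Chernoff events and computes the slow and fast rates separately. This paper removes those steps. Its contributions are as follows.

1. **Incentives from one inequality:** An agent facing a posted price loses at most its own estimation error. This yields both truthfulness and individual rationality. The bound on the profit from lying drops from six times the cumulative learning error to three times.

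2. **Rates from one moment:** The inequality $\mathbb E[1/(N+1)]\le 1/\mathbb E[N]$ for the number of exploration samples handles every learning exponent in $(0,1]$. It recovers both original rates, including their logarithmic factors.

3. **A correction:** Read literally, the individual rationality claim fails for agents whose goods are worthless. We prove it under the condition that the original argument needs, and prove an $o(H)$ bound on participation losses without that condition.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 recalls the mechanism. Section 5 contains the theorem and its complete proof.

## 2 Related work

We know of no other proof of this theorem. The closest arguments concern neighboring mechanisms, and Table 1 compares them.

### 2.1 Mechanism design and machine learning

Nazerzadeh, Saberi and Vohra [2013] combine free exploration with allocation by learned values. The idea of offsetting overcharges against the value of free goods is theirs. Kandasamy et al. [2023] obtain rates for VCG mechanisms with bandit feedback, and measure each agent's utility against its full-information utility.

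Landolt et al. [2026] treat preference feedback by summing one-shot VCG bounds. Their learner sees only exploration data, so a deviation leaves the rivals' estimates unchanged. In the mechanism studied here, a deviation can change the rivals' data and hence future prices.

Chen, Feng and Zhao [2026, Lemma 3] compare a truthful and a deviating run with one full-information benchmark, in a procurement auction with frozen payments. This is the closest precedent for our Lemma 5.2. They count allocation mistakes and control the count with a margin assumption. We bound the cost of each mistake, so neither a count nor a margin is needed. The view of a second-price auction as a posted price goes back to Vickrey [1961].

### 2.2 Exploration and sample counts

The $t^{-1/3}$ exploration schedule is standard for epsilon-greedy bandits [Slivkins, 2019, Theorem 1.4]. The inverse-moment bound is also classical: see Chao and Strawderman [1972] and, for the binomial case, Györfi et al. [2002, Lemma 4.1]. We reprove it with the leave-one-out step familiar from Poisson approximation [Chen, 1975]. Our contribution is to show that these elementary tools suffice for the whole theorem.

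**Table 1: Ingredients of the proofs.** The middle rows concern different mechanisms.

| Proof | Prices may use exploitation data | Incentive argument | Statistical argument |
|---|---|---|---|
| Robertson and Koyejo | Yes | Three-way split of two runs | Two Chernoff bounds, two rate calculations |
| Landolt et al. | No | One-shot bound, rivals' data fixed | Confidence bounds |
| Chen, Feng and Zhao | No | Benchmark, mistake count, margin | Coverage and confidence events |
| This paper | Yes | Benchmark, one inequality | One inverse moment |

## 3 Preliminaries

The model is that of Robertson and Koyejo. Appendix A lists the notation.

**Problem setting:** A fixed number $n$ of agents compete for one good in each period $t=1,2,\dots$.

1. Each agent $i$ has a request $w_{it}$.
2. The mechanism chooses one recipient, indicated by $x_{it}=1$, and charges it $p_{it}$. The others pay nothing.
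3. A good is generated from the request, and the recipient observes its utility $u_{it}\in[0,1]$.
4. The recipient is shown a comparison price $c_{it}$ and reports a bit $r_{it}$.

**Assumption 3.1.** Each agent's sequence of requests, potential goods and utilities is independent of the other agents' sequences and of the mechanism's random draws. Reports and allocations do not affect it.

The *value* $\mu_{it}=\mu_i(w_{it})\in[0,1]$ is the conditional mean of $u_{it}$ given the current request and the past of agent $i$'s sequence. Allocation precedes production, so by the tower property expected utility can be computed from the payoff
$$\pi_{it}=x_{it}\mu_{it}-p_{it}.$$

**Definition 3.2.** Agent $i$ is *truthful* if it always reports $r_{it}=\mathbb I(u_{it}\ge c_{it})$. Let $U_i(H)=\mathbb E\sum_{t\le H}\pi_{it}$ when everyone is truthful. Let $\hat U_i(H)$ be the supremum of this expectation over $i$'s reporting strategies, with the others truthful. Strategies may be randomized and history-dependent.

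**Definition 3.3.** The mechanism is *asymptotically individually rational* for $i$ if $\liminf_H U_i(H)\ge0$. It is *asymptotically truthful* if $\hat U_i(H)-U_i(H)=o(H)$ for every $i$.

For $b\in[0,1]^n$ put $q_i(b)=\max_{j\ne i}b_j$, with an empty maximum equal to $0$. The second-highest entry of $b$ is $\min_i q_i(b)$. An informed second-price auction therefore earns $\gamma_t=\min_i q_i(\mu_t)$, where $\mu_t=(\mu_{it})_i$.

**Definition 3.4.** With everyone truthful, the welfare and revenue regrets are
$$\mathrm{Reg}_{\rm wel}(H)=\mathbb E\sum_{t\le H}\Big(\max_i\mu_{it}-\sum_i x_{it}\mu_{it}\Big),\qquad \mathrm{Reg}_{\rm rev}(H)=\mathbb E\sum_{t\le H}\Big(\gamma_t-\sum_i p_{it}\Big).$$
In the original terminology, the mechanism is *asymptotically welfare and revenue maximizing* if both are $o(H)$.

## 4 The mechanism

A learning algorithm $\mathcal L$ maps agent $i$'s past triples $(w,c,r)$ and current request to an estimate $\hat\mu_{it}\in[0,1]$. The exploration schedule $(\eta_t)$ is set in advance. If it is random, it counts among the mechanism's random draws.

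> **Algorithm 1: The mechanism $\mathcal M$ of Robertson and Koyejo.** In each period $t$:
>
> - With probability $\eta_t$, using fresh randomness, *explore*. Give the good for free to a uniformly random agent, and draw its comparison price uniformly from $[0,1]$.
> - Otherwise *exploit*. Give the good to an agent $i$ with the largest $\hat\mu_{it}$, breaking ties arbitrarily, and set $p_{it}=c_{it}=q_i(\hat\mu_t)$.
> - Add the recipient's triple to its data.

Let $z_{it}$ indicate that period $t$ explores and selects $i$. Then $y_t=1-\sum_i z_{it}$ indicates exploitation. By Assumption 3.1, the joint law of the values and these indicators is the same under all reporting strategies.

## 5 Analysis

Let $\tilde\mu_{it}$ be the estimate that $\mathcal L$ would return from $i$'s truthful exploration data alone, and put
$$\Delta_t=\mathbb E\max_i|\tilde\mu_{it}-\mu_{it}|.$$
The cumulative error, the expected number of free goods, and their expected value to agent $i$ are
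$$D(H)=\sum_{t\le H}\Delta_t,\qquad R(H)=\sum_{t\le H}\mathbb E\eta_t,\qquad F_i(H)=\mathbb E\sum_{t\le H}z_{it}\mu_{it}.$$
Write $e_{it}=|\hat\mu_{it}-\mu_{it}|$ for the actual error and $e_t=\max_i e_{it}$.

The original theorem assumes that expected error decreases as samples are added. We take this in the sense in which its proof uses it: adding exploitation samples does not increase the truthful agents' expected error. Thus $\mathcal L$ is *monotone* if, whenever at most one agent deviates,
$$\mathbb E\max_{j\text{ truthful}}e_{jt}\le\Delta_t\quad\text{for all }t.\tag{1}$$
Any learner becomes monotone if it is given only the exploration data.

Let $N_{it}=\sum_{s<t}z_{is}$. We say that $\mathcal L$ has *rate* $\tilde O(m^{-\alpha})$ if there are constants $C,\kappa\ge0$ such that, for all $i$, $t$ and $m$,
$$\mathbb E\big[\,|\tilde\mu_{it}-\mu_{it}|\;\big|\;N_{it}=m\big]\le \frac{C\log^\kappa(m+2)}{(m+1)^{\alpha}}.\tag{2}$$

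**Theorem 5.1** (Robertson and Koyejo, with the participation condition made explicit). *Suppose that $\mathcal L$ is monotone and*
$$D(H)=o(R(H)),\qquad R(H)=o(H).\tag{3}$$

1. *$\mathcal M$ is asymptotically truthful, and $U_i(H)\ge-o(H)$ for every $i$. It is asymptotically individually rational for every agent with $F_i(H)=\Omega(R(H))$.*
2. *$\mathcal M$ is asymptotically welfare and revenue maximizing.*
3. *For a monotone learner with rate $\tilde O(m^{-\alpha})$, where $0<\alpha\le1$, there is a schedule satisfying (3) under which both regrets are $\tilde O(H^{1/(1+\alpha)})$. This is $\tilde O(H^{2/3})$ for $\alpha=1/2$ and $\tilde O(H^{1/2})$ for $\alpha=1$.*

Since $F_i(H)=\frac1n\sum_{t\le H}\mathbb E\eta_t\,\mathbb E\mu_{it}$, the participation condition holds whenever $\inf_t\mathbb E\mu_{it}>0$. When values are identically distributed over time, it excludes only agents whose utility is almost surely zero.

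The proof consists of three lemmas, on incentives, regret and rates.

**Lemma 5.2.** *Under (1), $\hat U_i(H)-U_i(H)\le3D(H)$ and $U_i(H)\ge F_i(H)-D(H)$.*

*Proof.* In an exploitation period, agent $i$ faces the price $q=q_i(\hat\mu_t)$. Writing $a^+=\max(a,0)$, we have
$$(\mu_{it}-q)^+-e_{it}\;\le\;\pi_{it}\;\le\;(\mu_{it}-q)^+.\tag{4}$$
Indeed, $\pi_{it}=(\mu_{it}-q)^+$ unless $i$ wins with $\mu_{it}<q$ or loses with $\mu_{it}>q$. In either event $q$ lies between $\mu_{it}$ and $\hat\mu_{it}$, so the shortfall $|\mu_{it}-q|$ is at most $e_{it}$.

In particular, $\pi_{it}\ge z_{it}\mu_{it}-e_{it}$ in every period. Summing and using (1) gives $U_i(H)\ge F_i(H)-D(H)$.

Now replace $q$ by $q_i(\mu_t)$ in (4). This moves each bound by at most $\max_{j\ne i}e_{jt}$, whose expectation is at most $\Delta_t$ however $i$ reports. The quantity
$$G=F_i(H)+\mathbb E\sum_{t\le H}y_t\big(\mu_{it}-q_i(\mu_t)\big)^+$$
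does not depend on reports. The upper bound in (4) therefore gives $\hat U_i(H)\le G+D(H)$. The lower bound, with everyone truthful, gives $U_i(H)\ge G-2D(H)$. Subtract. ∎

**Lemma 5.3.** *Under (1), $0\le\mathrm{Reg}_{\rm wel}(H)\le R(H)+2D(H)$ and $|\mathrm{Reg}_{\rm rev}(H)|\le R(H)+D(H)$.*

*Proof.* An exploration period adds between $0$ and $1$ to each regret. In an exploitation period, the winner $i$ satisfies
$$\mu_{it}\ge\hat\mu_{it}-e_t=\max_j\hat\mu_{jt}-e_t\ge\max_j\mu_{jt}-2e_t.$$
The price $\min_jq_j(\hat\mu_t)$ is within $e_t$ of $\gamma_t=\min_jq_j(\mu_t)$, because maxima and minima are 1-Lipschitz in the sup norm. Sum over $t$ and use (1). ∎

**Lemma 5.4.** *Assume (2) with $0<\alpha\le1$. Fix $a>0$ and $\lambda>\kappa/(1+\alpha)$, and set*
$$\eta_t=\min\{1,\;a\,t^{-\alpha/(1+\alpha)}\log^\lambda t\}.$$
*Then $R(H)=O(H^{1/(1+\alpha)}\log^\lambda H)$ and (3) holds.*

*Proof.* Summing $\eta_t$ gives the bound on $R(H)$ and shows that $R(H)\to\infty$. It remains to show $\Delta_t/\eta_t\to0$.

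Write $N=N_{it}$. For $s<t$, the indicator $z_{is}$ is independent of $N-z_{is}$, so
$$\mathbb E[N]\;\mathbb E\frac1{N+1}\;\le\;\mathbb E\sum_{s<t}\frac{z_{is}}{N-z_{is}+1}\;=\;\mathbb P(N\ge1)\;\le\;1.$$
The schedule is eventually decreasing, so $\mathbb E N\ge t\eta_t/(2n)$ for large $t$. Bound the maximum in $\Delta_t$ by a sum, and apply (2) with $m\le t-1$. Jensen's inequality for $x\mapsto x^\alpha$ then gives, for large $t$,
$$\frac{\Delta_t}{\eta_t}\le\frac{nC\log^\kappa(t+1)}{\eta_t}\Big(\frac{2n}{t\eta_t}\Big)^{\alpha}=O\big(\log^{\kappa-(1+\alpha)\lambda}t\big)\longrightarrow0.\qquad∎$$

*Proof of Theorem 5.1.* By (3), both $D(H)$ and $R(H)$ are $o(H)$. If $F_i(H)=\Omega(R(H))$, then also $F_i(H)\ge D(H)$ for large $H$. Hence Lemma 5.2 gives part 1 and Lemma 5.3 gives part 2. By Lemma 5.3 both regrets are $O(R(H))$ under (3), so Lemma 5.4 gives part 3. ∎

**Remarks:** Taking $a=n^\lambda$ recovers the schedules and bounds in the appendix of Robertson and Koyejo, for every $\epsilon>0$.

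- With $\alpha=\kappa=1/2$ and $\lambda=(1+2\epsilon)/3$, the regret is $O(H^{2/3}\log^{(1+2\epsilon)/3}H)$.
- With $\alpha=\kappa=1$ and $\lambda=(1+\epsilon)/2$, it is $O(H^{1/2}\log^{(1+\epsilon)/2}H)$.

Monotonicity can also be read agent by agent, as $\mathbb Ee_{jt}\le\mathbb E|\tilde\mu_{jt}-\mu_{jt}|$ for each truthful $j$. Then (1) holds with $n\Delta_t$ on the right. Lemmas 5.2 and 5.3 hold with $nD$ in place of $D$, and the theorem is unchanged.

### 5.1 The role of the hypotheses

The original proof concludes that free allocations dominate overcharges. However, (3) controls only the number of free goods, and that step needs their value. Likewise, monotonicity must cover the exploitation samples on which the mechanism trains. Appendix B shows that neither requirement can simply be dropped.

**Proposition 5.5.** *There are two-agent instances satisfying Assumption 3.1 and (3) in which, respectively:*

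1. *$\mathcal L$ is monotone, but $\liminf_HU_i(H)=-\infty$ for some $i$.*
2. *The error of $\mathcal L$ on exploration data decreases with the sample size, but revenue regret is linear.*

## 6 Limitations and future work

Like the original, this proof covers unilateral deviations in reports. It does not cover collusion or strategically chosen requests. Condition (1) is a substantive assumption for a learner that uses exploitation data, because the requests and comparison prices in those data depend on play. Finding natural learners that provably benefit from such data would be useful. We have not optimized the dependence on $n$ or shown that the constant $3$ is sharp.

## 7 Conclusions and societal impact

The guarantees of the pairwise-feedback auction follow from a posted-price inequality, the stability of maxima and minima, and one inverse moment. The proof also shows whom the participation guarantee protects. Free goods compensate only users who value them, so a deployed mechanism should let other users leave.

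## A Summary of notation

| Notation | Meaning |
|---|---|
| $\mu_{it},\ \hat\mu_{it},\ \tilde\mu_{it}$ | Value, actual estimate, exploration-only estimate |
| $e_{it},\ e_t$ | Actual error and its maximum over agents |
| $x_{it},\ p_{it},\ \pi_{it}$ | Allocation, payment, payoff |
| $q_i(b),\ \gamma_t$ | Highest rival entry of $b$, second-highest value |
| $z_{it},\ y_t$ | Exploration and exploitation indicators |
| $N_{it}$ | Exploration samples of $i$ before period $t$ |
| $\Delta_t,\ D(H)$ | Expected maximum exploration-only error and its sum |
| $\eta_t,\ R(H)$ | Exploration probability, expected number of explorations |
| $F_i(H)$ | Expected value of $i$'s free goods |

## B Omitted proofs

### B.1 Proof of Proposition 5.5

Take $n=2$ and the schedule of Lemma 5.4 with $\alpha=a=\lambda=1$. Both examples use Laplace's rule, which returns $(k+1)/(m+2)$ after $m$ reports of which $k$ equal $1$.

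**Part 1.** Let every utility be $0$, and let $\mathcal L$ be Laplace's rule. Comparison prices are almost surely positive, so a truthful agent always reports $0$. Its error after $m$ samples of either kind is $1/(m+2)$. Hence (1) holds, and (2) holds with $\alpha=1$ and $\kappa=0$. Lemma 5.4 gives (3).

An exploitation period $t$ charges at least $1/(t+1)$ for a worthless good. Therefore
$$U_1(H)+U_2(H)\le-\sum_{t\le H}\frac{1-\eta_t}{t+1}\longrightarrow-\infty,$$
and at least one agent has $\liminf_HU_i(H)=-\infty$.

**Part 2.** Let every utility be $1$. Let $\mathcal L$ return $0$ if its data contain a rational comparison price, and follow Laplace's rule otherwise. Exploration comparison prices are almost surely irrational, so the error on $m$ exploration samples is again $1/(m+2)$. Lemma 5.4 gives (3).

Since $\eta_1=0$, the first period exploits, with comparison price $1/2$. Its winner has estimate $0$ from then on, so every later payment is $0$. As $\gamma_t=1$ for all $t$, we get $\mathrm{Reg}_{\rm rev}(H)=H-1/2$. ∎
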